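# Realizing Causal Models With Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized structural-equations models (GSEMs) were introduced to describe dynamical systems, and they permit causal behavior that no structural equations produce. We ask how much of this behavior a differential equation can actually exhibit when each value of a variable stands for a trajectory. The answer is a dichotomy. If a modulus of continuity fails Osgood's condition, then vector fields with that modulus realize exactly the finite GSEMs that are coherent and give every intervention an outcome. If it satisfies the condition, they realize exactly the models obtained from acyclic structural equations by merging variables. We also characterize the models realized by equations with unique solutions, and give a four-dimensional equation whose indeterminism cannot be attributed to unknown exogenous variables without giving up strong coherence.

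## 1 Introduction

A causal model with a few variables is usually a summary of a process that unfolds in time. To describe such processes directly, Peters and Halpern [2021] introduced *generalized structural-equations models* (GSEMs), which simply list the possible outcomes of each intervention. Halpern and Peters [2022] axiomatized several classes of GSEMs, matching axioms of Halpern [2000] with properties such as coherence, acyclicity, and having at least one outcome.

Finite GSEMs can behave quite unlike structural-equations models (SEMs). In the *shell game* discussed in both papers, each of two interventions brings about what the other one sets, yet they give different values to a third variable. Such examples seem far removed from differential equations, which have a fixed mechanism for each coordinate and in which the future never affects the past. It is natural to suspect that they are a by-product of a generous definition. So we ask: which finite GSEMs are exact summaries of a differential equation?

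We represent each variable by a block of coordinates and each of its values by a path for that block. An intervention forces some blocks along their paths. All other coordinates, including any hidden ones, obey the equation. The equation *realizes* a GSEM if the paths along which its solutions start are exactly the outcomes of the GSEM.

We show that the answer depends on the regularity of the equation only through Osgood's [1898] condition, a weakening of Lipschitz continuity. When the variables are binary and all interventions are allowed, the results are as follows.

| Requirement on the equation | Models realized | Axioms added to $AX^+_{basic}$ |
|---|---|---|
| continuous vector field | coherent GSEMs with at least one outcome | D3, D10(a) |
| solutions never leave their paths | coherent GSEMs with exactly one outcome | D3, D10 |
| solutions are unique | SEMs with exactly one outcome | D3, D5, D10 |
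| Osgood's condition | acyclic SEMs | D3, D5, D6, D10 |

The first row is our main result (Theorem 4.1). It holds for arbitrary finite ranges and arbitrary sets of allowed interventions. The first three rows remain true if the field must have any prescribed modulus that fails Osgood's condition, for example, if it must be Hölder continuous with a given exponent less than 1. The last row also has a quantitative form. Approximating any other deterministic model to within $\epsilon$ takes a Lipschitz constant of order $\log(1/\epsilon)$ (Theorem 5.4).

The closest earlier work starts with an equation and derives a causal model. Mooij, Janzing, and Schölkopf [2013] derive SEMs for equilibria, and Blom, Bongers, and Mooij [2019] show that SEMs do not always suffice for that purpose. Rubenstein et al. [2018] take trajectories as the values of variables and intervene by imposing trajectories. We borrow both ideas, although their models describe asymptotic behavior. Boeken and Mooij [2026] show that Lipschitz equations, including stochastic ones, give essentially uniquely solvable, possibly cyclic, models on path space. Our last row shows that no cycle survives in an exact summary with two paths per variable. In a discrete setting, Ibeling and Icard [2019] match computable well-founded SEMs with a class of simulation programs. We know of no earlier characterization of the GSEMs realized by differential equations.

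## 2 GSEMs: a review

We work in one context (one setting of the exogenous variables) and omit it from the notation. A signature then consists of a set $\mathcal V$ of variables, a range $\mathcal R(X)$ for each $X\in\mathcal V$, and a nonempty set $\mathcal I$ of *allowed interventions*. An intervention is a partial assignment of values to variables, viewed as a set of pairs $(X,x)$. The signature is *universal* if all interventions are allowed.

A *GSEM* $M$ associates with each $I\in\mathcal I$ a set $M(I)$ of total assignments $v\supseteq I$, called *outcomes*. We write $v[X]$ for the value of $X$ in $v$. We call $M$ *deterministic* if each $M(I)$ has exactly one element, which we denote $v_I$. Unless we say otherwise, $M$ has finitely many variables, say $n\ge1$, each with a finite range of size at least 2.

A *SEM* has, for each variable $X$, an equation giving $X$ as a function of the other variables. Its outcomes under $I$ are the assignments $v\supseteq I$ that satisfy the equations of all variables not set by $I$. It is *acyclic* if the variables can be ordered so that each depends only on earlier ones; it is then deterministic. Two models are *equivalent* if they have the same outcomes under all allowed interventions.

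A GSEM is *coherent* if, for all $I,J\in\mathcal I$,
$$v\in M(J)\ \text{ and }\ J\subseteq I\subseteq v\quad\text{imply}\quad v\in M(I).$$
That is, an outcome remains possible if we set further variables to the values that they have in it. When there are infinitely many variables, coherence requires this only if $I-J$ is finite, and *strong coherence* requires it without restriction. Halpern and Peters [2022] show that coherence corresponds to the composition axiom D3, and that having at least one and at most one outcome correspond to D10(a) and D10(b). The axioms D5 and D6 in the table are reversibility and recursiveness. Our proofs use only the semantic properties.

## 3 Differential equations as causal models

Throughout, $|\cdot|$ is the maximum norm.

**Definition 3.1:** A *system* for a signature consists of

- a space $\mathbb R^d$ whose coordinates are divided into one *block* for each $X\in\mathcal V$ and a possibly empty set of *hidden* coordinates;
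- a bounded continuous vector field $f:\mathbb R^d\to\mathbb R^d$;
- for each $X$ and $x\in\mathcal R(X)$, a continuous *path* $\xi_{X,x}$ from $[0,1]$ to the block of $X$.

Paths for distinct values of $X$ may not agree on any interval $[0,t_0]$ with $t_0>0$. A *solution under $I$* is a continuous $z:[0,1]\to\mathbb R^d$ such that $z_X=\xi_{X,x}$ for $(X,x)\in I$, and
$$z_i(t)=\int_0^t f_i(z(r))\,dr$$
for every other coordinate $i$. ∎

In the GSEM that Peters and Halpern [2021] associate with a differential equation, there is a variable for each coordinate at each time. Thus, each of our variables groups together infinitely many of theirs. Note that $f$ does not depend on $I$. The dynamics is affected by an intervention only through the values of the coordinates.

**Definition 3.2:** A solution $z$ *follows* $v$ if there is a $t_0>0$ such that $z_X=\xi_{X,v[X]}$ on $[0,t_0]$ for all $X$. A system *realizes* $M$ if, for each $I\in\mathcal I$, every solution under $I$ follows some $v\in M(I)$, and every $v\in M(I)$ is followed by some solution under $I$. The realization is *lasting* if we can always take $t_0=1$. It is *uniquely solvable* if there is exactly one solution under each $I\in\mathcal I$. ∎

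A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at 0 and nowhere else. A system *has modulus $\omega$* if $|f(z)-f(z')|\le L\,\omega(|z-z'|)$ for some constant $L$. The modulus is *Osgood* if
$$\int_0^1\frac{d\rho}{\omega(\rho)}=\infty .$$
Moduli that equal $\rho$ or $\rho\log(1/\rho)$ near 0 are Osgood. Those that equal $\rho\log^2(1/\rho)$, or $\rho^\gamma$ with $0<\gamma<1$, are not.

We use three classical facts; for the first two, see [Hartman 1964, Chapter II].

- *Peano's theorem.* An initial-value problem with a bounded continuous right-hand side has a solution up to time 1. So solutions under $I$ exist, and a solution on $[0,t_0]$ extends to $[0,1]$.
- *Kneser's theorem.* The set of states that the solutions of such a problem reach at a given time is connected.
- *Osgood's lemma.* If $\omega$ is Osgood, $D\ge0$ is continuous, and $D(t)\le C\int_0^t\omega(D(r))\,dr$ on $[0,t_0]$, then $D=0$ there.

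**Proposition 3.3:** *If $M$ is realized by some system, then $M$ is coherent and every allowed intervention has an outcome. If the realization is lasting, then $M$ is deterministic.*

The second statement explains why Definition 3.2 looks only at initial intervals: otherwise no model with several outcomes could be realized. Proofs omitted from the text are in Appendix A.

## 4 Realizing coherent GSEMs

Throughout this section, $\omega$ is a modulus that is not Osgood. It turns out that the conditions in Proposition 3.3 are the only constraints.

**Theorem 4.1:** *The following are equivalent:*

1. *$M$ is realized by some system.*
2. *$M$ is realized by a system with modulus $\omega$.*
3. *$M$ is coherent and every allowed intervention has an outcome.*

**Theorem 4.2:**

(a) *$M$ has a lasting realization iff it is coherent and deterministic.*

(b) *If the signature is universal, then $M$ has a uniquely solvable realization iff it is equivalent to a deterministic SEM.*

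*In both cases, the realization can be taken to be lasting and to have modulus $\omega$.*

In these realizations, $X$ needs only $|\mathcal R(X)|-1$ coordinates. In particular, a binary variable is a single real coordinate.

The first step is to stretch the instant after time 0 into an infinite past. Rescalings of this kind are a standard way to study non-Lipschitz singularities (see, e.g., [Drivas and Mailybaev 2021]). Let $\Delta_X\subseteq\mathbb R^{|\mathcal R(X)|-1}$ be a simplex with vertices $e_x$, for $x\in\mathcal R(X)$. Let
$$K=\prod_X\Delta_X\times K_0,$$
where $K_0$ is a compact convex subset of a Euclidean space, and let $H:K\to K$ be Lipschitz. A *run of $H$ under $I$* is a differentiable $p:(-\infty,0]\to K$ such that $p_X\equiv e_x$ for $(X,x)\in I$, and $p_i'=H_i(p)-p_i$ for every other coordinate $i$. Since $p$ is bounded, this equation is equivalent to
$$p_i(s)=\int_{-\infty}^s e^{r-s}H_i(p(r))\,dr. \tag{1}$$
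Thus, $p_i(s)$ is a weighted average of the earlier values of $H_i$.

**Lemma 4.3:** *There are an increasing bijection $A$ of $[0,1]$ and a system with modulus $\omega$ and paths $\xi_{X,x}(t)=A(t)e_x$ whose solutions under $I$ are exactly the functions*
$$t\mapsto\big(t,\ A(t)\,p(\log A(t))\big),$$
*where $p$ is a run of $H$ under $I$. (The value at $t=0$ is the origin. The first coordinate and those of $K_0$ are hidden.)*

**Example 4.4:** The shell game has binary variables $S_1,S_2,Z$ and two allowed interventions. The only outcome of $S_1\gets1$ is $(1,1,1)$, and the only outcome of $S_2\gets1$ is $(1,1,0)$.

Represent the variables by coordinates $x,y,z\in[0,1]$. For $S_1$ and $S_2$, place the value 1 at the vertex 0. For $Z$, place each value at the vertex of the same name. Let
$$H(x,y,z)=\big(z,\ 1-z,\ z(1-x)+(1-z)y\big).$$
Under $S_1\gets1$, we have $x\equiv0$. Then $u=1-z$ satisfies $u'=-uy$, so $u$ is nonincreasing. By (1), $y\ge u$, and hence $u'\le-u^2$. If $u(s_0)>0$, then $u'\le-u(s_0)^2$ on $(-\infty,s_0]$, which is impossible for a bounded function. So $z\equiv1$ and $y\equiv0$.

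Under $S_2\gets1$, we have $y\equiv0$ and $z'=-zx$, and the same argument gives $z\equiv x\equiv0$. By Lemma 4.3, a system in $\mathbb R^4$ realizes the shell game. Both interventions just hold a coordinate at 0. ∎

It is well known that a continuous equation can have several solutions; Norton's [2008] dome is a much-discussed example. One might hope to treat this as ignorance, by adding exogenous variables that say which solution would occur under each intervention. The example shows that this can be inconsistent with strong coherence.

**Corollary 4.5:** *There are a bounded vector field on $\mathbb R^4$ with modulus $\omega$ and interventions $I_1,I_2$, each holding one coordinate at 0 during $(0,1]$, such that no choice of one solution under each of $I_1$, $I_2$, and $I_1\cup I_2$ gives a strongly coherent GSEM. (The variables here are the coordinates at all times in $(0,1]$.)*

**Proof:** In Example 4.4, the only solution with $x$ held at 0 is $(t,0,0,A(t))$, and the only solution with $y$ held at 0 is $(t,0,0,0)$. Both extend $I_1\cup I_2$, so strong coherence makes both of them outcomes of $I_1\cup I_2$. ∎

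We now sketch the general construction. A *hypothesis* is a pair $(J,v)$, where $v$ is an assignment and $J\subseteq v$. It *fits* $I$ if $J\subseteq I\subseteq v$. If $M$ is coherent, $v\in M(J)$, and $(J,v)$ fits $I\in\mathcal I$, then $v\in M(I)$.

A system can test $(J,v)$ by pushing the variables set by $J$ away from their values, while steering all the others toward $v$. If the hypothesis fits, the pushes have no effect, and only $v$ is ever seen. If it does not fit, a discrepancy appears. The system then pushes on every variable, learns which intervention is in force, and moves toward a hypothesis that fits. Since a run has an infinite past, a hypothesis that does not fit cannot be the one with which it starts.

The difficulty is to allow several outcomes without also allowing mixtures of them. We arrange the hypotheses along a line and let a hidden pointer move along it. The hypotheses that fit $I$ are to be the equilibria of the pointer, alternately attracting and repelling. But a successful test does not reveal $I$. So whether a position attracts or repels must be fixed in advance, for all interventions at once. The next lemma shows that this is possible.

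**Lemma 4.6:** *Suppose that every allowed intervention has an outcome. There are a list $q_1,\dots,q_m$ of all the hypotheses $(J,v)$ with $J\in\mathcal I$ and $v\in M(J)$, possibly with repetitions, and signs $\sigma_1,\dots,\sigma_m$ with the following property. For each $I\in\mathcal I$, the signs at the positions whose hypotheses fit $I$ alternate, beginning and ending with $+$.*

**Proof:** Start with the empty list, and treat the interventions $J\in\mathcal I$ in order of increasing size. To treat $J$, append each $(J,v)$ with $v\in M(J)$, with sign $+$. Then consider the entries that fit $J$. Insert a copy of some $(J,v)$ with the opposite sign between any two consecutive such entries that have the same sign. If the first such entry has sign $-$, put a copy with sign $+$ before it. The property now holds for $J$.

A hypothesis $(J,v)$ fits only interventions that contain $J$. So none of the new entries fits an intervention treated earlier, and the property still holds for those interventions. ∎

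## 5 Osgood's condition and acyclicity

Osgood's condition guarantees unique solutions, but its effect on the models realized is much stronger than that of uniqueness. To describe it, we need to group variables together, as in work on causal abstraction [Rubenstein et al. 2017; Beckers and Halpern 2019].

**Definition 5.1:** $M$ is a *merger* of a finite SEM $N$ if the variables of $N$ are partitioned into groups, one for each $X\in\mathcal V$, and there are injections $\iota_X$ from $\mathcal R(X)$ to the assignments to the group of $X$, such that
$$N(\iota(I))=\{\iota(v):v\in M(I)\}\quad\text{for all }I\in\mathcal I.$$
Here $\iota$ applies $\iota_X$ to the value of each variable $X$. ∎

**Theorem 5.2:** *Let $\omega$ be an Osgood modulus. Then $M$ is realized by a system with modulus $\omega$ iff $M$ is a merger of an acyclic SEM. The realization can be taken to be lasting, with a smooth field that is polynomial on a cube containing all the solutions. If all the variables are binary, these conditions hold iff $M$ is equivalent to an acyclic SEM.*

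The restriction in the last sentence is needed. Merging $W_1$ and $W_3$ in the SEM $W_1=0$, $W_2=W_1$, $W_3=W_2$ gives two variables that affect each other.

**Example 5.3:** The four classes in the table are distinct. Take all variables to be binary and allow all interventions.

- The SEM $X=Y$, $Y=X$ is realizable. It has two outcomes under the null intervention, so it has no lasting realization.
- Deleting $(1,1)$ from the outcomes of the null intervention leaves a coherent deterministic GSEM. It is not equivalent to a SEM, since the other interventions force the original equations. So it has a lasting realization, but no uniquely solvable one.
- The SEM $Z=0$, $X=Y\wedge Z$, $Y=X\wedge\neg Z$ is deterministic, and $X$ and $Y$ affect each other. So it has a uniquely solvable realization, but none with an Osgood modulus. ∎

One may wonder whether Theorem 5.2 is an artifact of demanding exact agreement with the paths. Say that a system *$\epsilon$-realizes* a deterministic $M$ if

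- distinct paths for the same variable are at distance at least 1 at time 1; and
- every solution $z$ under $I\in\mathcal I$ satisfies $|z_X(t)-\xi_{X,v_I[X]}(t)|\le\epsilon$ for all $X$ and all $t\in[0,1]$.

Let $L_M(\epsilon)$ be the infimum of the Lipschitz constants of such systems, in any dimension.

**Theorem 5.4:** *Let $M$ be deterministic. If $M$ is a merger of an acyclic SEM, then $L_M(\epsilon)$ is bounded. Otherwise, $L_M(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

Thus, the boundary at acyclicity survives approximation. The boundary at coherence does not, since the upper bound applies to incoherent models too.

Taken together, these results give analytic readings of the axioms that Halpern and Peters separated. Composition holds because forcing a coordinate along its own path preserves a solution, and D10(a) comes from Peano's theorem. Continuous dynamics imposes nothing else. D10(b) comes from Kneser's theorem when solutions stay on their paths, reversibility comes from uniqueness of solutions, and, for binary variables, recursiveness comes from Osgood's condition.

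## Appendix A: Proofs

**Proof of Proposition 3.3:** By Peano's theorem, every allowed intervention has a solution, and hence an outcome. Suppose that $I,J\in\mathcal I$, $v\in M(J)$, and $J\subseteq I\subseteq v$. Some solution under $J$ follows $v$ on an interval $[0,t_0]$. On that interval it is also a solution under $I$. Extending it to $[0,1]$ shows that $v\in M(I)$, since a solution follows at most one assignment.

If the realization is lasting, then the values of $z_X(t)$, as $z$ ranges over the solutions under $I$, form a finite set. This set is connected by Kneser's theorem, so it is a point. Thus, all solutions under $I$ follow the same assignment. ∎

**Proof of Lemma 4.3:** Multiplying $\omega$ by a constant, we can assume that $\int_0^1d\rho/\omega(\rho)=1$. Let $A$ be the inverse of $a\mapsto\int_0^ad\rho/\omega(\rho)$. Then $A'=\omega(A)$, so $A$ is Lipschitz.

Choose $B$ so that all coordinates of points of $K$ lie in $[-B,B]$. Let $\kappa$ clip each coordinate to $[-B,B]$, and let $\pi$ be the Euclidean projection onto $K$. Then $\tilde H=H\circ\pi\circ\kappa$ extends $H$ and takes values in $K$. Put
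$$G(a,x)=\omega(a)\tilde H(x/a)\ \text{ for }0<a\le1,\qquad G(0,x)=0.$$
The field is $f(\tau,x)=(1,G(A(\bar\tau),x))$, where $\bar\tau$ is $\tau$ clipped to $[0,1]$. It is bounded.

We next check the modulus. Let $0<a'\le a\le1$ and $\rho=(a-a')+|x-x'|$. For a real number $u\ge0$ and $0\le\lambda\le1$, we have $\lambda\kappa(u)\le\kappa(\lambda u)\le\kappa(u)$. Since $\kappa$ is odd, taking $\lambda=a'/a$ gives
$$|\kappa(x/a)-\kappa(x'/a')|\le\frac{|x-x'|+B(a-a')}{a}.$$
Hence, for a constant $C$,
$$|G(a,x)-G(a',x')|\le C\,\omega(a)\min(1,\rho/a)+C\,(\omega(a)-\omega(a')).$$
Both terms are at most $C\omega(\rho)$, because $\omega$ is nondecreasing and concave with $\omega(0)=0$. The case $a'=0$ is immediate. Since $A$ is Lipschitz and $\omega(c\rho)\le c\,\omega(\rho)$ for $c\ge1$, the field $f$ has modulus $\omega$.

Let $(\tau,x)$ be a solution under $I$. Then $\tau(t)=t$. Define $p$ by $p(\log A(t))=x(t)/A(t)$. The substitution $r=\log A(t')$ turns the equation
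$$x_i(t)=\int_0^tA'(t')\,\tilde H_i\big(x(t')/A(t')\big)\,dt'$$
into (1), with $\tilde H$ in place of $H$. Each component of $p(s)$ is therefore either a vertex fixed by $I$ or an average of points in the corresponding compact convex factor of $K$. So $p(s)\in K$, and $p$ is a run. Reversing the substitution turns every run into a solution. ∎

Theorems 4.1 and 4.2 use the same mechanism for testing hypotheses, which we now define. Fix hypotheses $q_i=(J_i,v_i)$, for $i=1,\dots,m$. For $y\in\Delta_X$, let $y[x]$ be the barycentric coordinate of $y$ at $e_x$. Let $b_X$ be the barycenter of $\Delta_X$; note that $b_X[x]\le1/2$.

A point of $K$ consists of

- a block $y_X\in\Delta_X$ for each $X$;
- a hidden copy $\hat y_X\in\Delta_X$ for each $X$;
- a hidden *control*, which ranges over a compact convex set.

The control determines weights $w_1,\dots,w_m\ge0$ with sum 1, in a Lipschitz way. We specify the control and its component of $H$ later.

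Let $P_{i,X}=b_X$ if $J_i$ sets $X$, and let $P_{i,X}=e_{v_i[X]}$ otherwise. Define
$$\alpha=\frac1{2n}\sum_iw_i\sum_X\big(1-y_X[v_i[X]]\big),\qquad T_X=\alpha\,b_X+(1-\alpha)\sum_iw_iP_{i,X}.$$
Here $\alpha\in[0,1/2]$ measures the discrepancy, and $T_X\in\Delta_X$. The components of $H$ for $y_X$ and for $\hat y_X$ are both $T_X$.

The control will have access to the following Lipschitz functions, all with values in $[0,1]$:
$$u_X=1-\max_xy_X[x],\qquad h_{X,x}=\max\big(0,\ y_X[x]-\hat y_X[x]\big),$$
$$E_J=\prod_{X\text{ not set by }J}u_X\prod_{(X,x)\in J}h_{X,x}\quad(J\in\mathcal I),$$
$$V_i=\prod_{X\text{ not set by }J_i}y_X[v_i[X]]\prod_{(X,x)\in J_i}h_{X,x}.$$
Intuitively, $E_J$ is evidence that the intervention is $J$, and $V_i$ is evidence that $q_i$ fits it.

Call a point of $K$ an *$I$-state* if $y_X=e_x$ for $(X,x)\in I$, and $y_X=\hat y_X$ for all $X$ not set by $I$. By (1), a run under $I$ consists of $I$-states.

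**Lemma A.1:**

(a) *At an $I$-state, $E_J=0$ unless $J=I$, and $V_i=0$ unless $q_i$ fits $I$.*

(b) *If $w_i\ge\delta>0$ on $(-\infty,s_0]$ in a run under $I$, then $V_i+E_I$ has a positive lower bound on $(-\infty,s_0]$.*

(c) *Suppose that, throughout $(-\infty,s_0]$ in a run under $I$, every hypothesis with positive weight fits $I$ and has the same assignment $v$. Then $\alpha=0$ and $y_X=e_{v[X]}$ for all $X$ on $(-\infty,s_0]$.*

**Proof:** For (a), note that at an $I$-state,

- $u_X>0$ only if $I$ does not set $X$;
- $h_{X,x}>0$ only if $(X,x)\in I$;
- $y_X[x]>0$ only if $I$ does not set $X$ to a value other than $x$.

Both claims follow.

For (b), we work on $(-\infty,s_0]$. By (1), constant bounds on $T_X[x]$ over this interval also hold for $\hat y_X[x]$. If $(X,x)\in J_i$, then $b_X$ has coefficient at least $\delta$ in $T_X$, so $\hat y_X[x]\le1-\delta/2$. If $J_i$ does not set $X$, then $e_{v_i[X]}$ has coefficient at least $\delta/2$, so $\hat y_X[v_i[X]]\ge\delta/2$. It follows that if $q_i$ fits $I$, every factor of $V_i$ is at least $\delta/2$.

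Suppose that $q_i$ does not fit $I$. Then either $I$ sets some $X$ to a value other than $v_i[X]$, or $J_i$ sets some $X$ that $I$ does not set. In both cases, $y_X[v_i[X]]\le1-\delta/2$. Thus, $\alpha\ge\beta$, where $\beta=\delta^2/(4n)$. Every barycentric coordinate of every $T_Y$, and hence of every $\hat y_Y$, is then at most $1-\beta/2$. So every factor of $E_I$ is at least $\beta/2$.

For (c), let $\gamma$ be the supremum of $\alpha$ on the interval. If $I$ sets $X$, then $y_X=e_{v[X]}$, since $I\subseteq v$. Otherwise, $P_{i,X}=e_{v[X]}$ whenever $w_i>0$. So $T_X[v[X]]\ge1-\gamma$, and (1) gives $y_X[v[X]]\ge1-\gamma$. The definition of $\alpha$ now gives $\gamma\le\gamma/2$. Hence $\gamma=0$, and the claim follows. ∎

**Proof of Theorem 4.1:** Clearly 2 implies 1, and 1 implies 3 by Proposition 3.3. Suppose that 3 holds, and take the list and signs given by Lemma 4.6.

The control is a pointer $\theta\in[1,m]$, with weights
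$$w_i(\theta)=\min\big(1,\max(0,\,2-3|\theta-i|)\big).$$
These sum to 1. Moreover, $w_i=1$ if $|\theta-i|\le1/3$, and $w_i=0$ if $|\theta-i|\ge2/3$.

For $I\in\mathcal I$, let $Q_I=\{i:q_i\text{ fits }I\}$, and let
$$g_I(\theta)=\prod_{i\in Q_I}(i-\theta).$$
Since $Q_I$ has odd size, $g_I(1)\ge0\ge g_I(m)$. Since the signs on $Q_I$ alternate, beginning with $+$, for $i\in Q_I$ and $|\theta-i|<1$ we have
$$g_I(\theta)=\sigma_i\,(i-\theta)\prod_{j\in Q_I-\{i\}}|j-\theta|. \tag{2}$$
Define
$$\Phi=\sum_{J\in\mathcal I}E_J\,g_J(\theta)+\sum_{i=1}^mw_i(\theta)\,V_i\,\sigma_i\,(i-\theta).$$
The $\theta$-component of $H$ is $\theta+\Phi$, clipped to $[1,m]$. This completes the definition of a Lipschitz map $H:K\to K$. In a run, $\theta'$ lies between 0 and $\Phi$.

Fix $I\in\mathcal I$. By Lemma A.1(a) and (2), at every $I$-state we have
$$\Phi=\mu\,g_I(\theta),\qquad\text{where }\ \mu=E_I+\sum_{i\in Q_I,\ w_i>0}\frac{w_iV_i}{\prod_{j\in Q_I-\{i\}}|j-\theta|}. \tag{3}$$
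The denominators lie between $3^{-m}$ and $m^m$. So $\mu$ is nonnegative and bounded, and $\mu\ge E_I+m^{-m}w_iV_i$ for every $i$.

We claim that in every run under $I$, the pointer converges to a point of $Q_I$ as $s\to-\infty$. Suppose first that $\theta$ takes a value $i\in Q_I$ at some time. By (3), $|\theta'|\le C|\theta-i|$ for a constant $C$, so $\theta\equiv i$ by Gronwall's inequality.

Otherwise, $g_I(\theta)$ never vanishes, so it has constant sign. By (3), $\theta$ is monotone, and it has a limit $\theta^*$ as $s\to-\infty$. Choose $i$ with $w_i(\theta^*)>0$. By Lemma A.1(b), $\mu$ has a positive lower bound for all sufficiently negative $s$. If $g_I(\theta^*)>0$, then $\theta^*<m$, so $\theta'=\min(\Phi,m-\theta)$ also has a positive lower bound for all sufficiently negative $s$. This is impossible, since $\theta$ is bounded. The case $g_I(\theta^*)<0$ is symmetric. So $\theta^*\in Q_I$, as claimed.

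Thus, for each run under $I$, there is an $i\in Q_I$ such that $w_i=1$ on some interval $(-\infty,s_0]$. By Lemma A.1(c), the solution that Lemma 4.3 associates with the run follows $v_i$. By coherence, $v_i\in M(I)$.

Conversely, let $v\in M(I)$, and choose $i$ with $q_i=(I,v)$. Consider the point with $\theta=i$, $y_X=e_{v[X]}$, and $\hat y_X=P_{i,X}$. It is an $I$-state at which $\alpha=0$ and $T_X=P_{i,X}$. By (3), $\Phi=0$ there. So it is a constant run under $I$, and the associated solution follows $v$. The system of Lemma 4.3 therefore realizes $M$. ∎

**Proof of Theorem 4.2:** We start with the constructions. In both parts, we choose a list of hypotheses such that each $I\in\mathcal I$ is fitted by some $q_{i(I)}$, and every hypothesis that fits $I$ has the assignment $v_I$.

For (a), take the hypotheses $(J,v_J)$ for $J\in\mathcal I$. These have the required property because $M$ is coherent and deterministic. For (b), take one hypothesis $(J,v)$ for each assignment $v$, where $J$ is the restriction of $v$ to the variables whose equations $v$ violates. This hypothesis fits $I$ iff $v\in M(I)$. So in (b), exactly one hypothesis fits each $I$.

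Let the control be the weight vector $w$ itself, ranging over the standard simplex with vertices $\mathbf 1_1,\dots,\mathbf 1_m$. Its component of $H$ is
$$w+\frac1{|\mathcal I|}\sum_{J\in\mathcal I}E_J\,(\mathbf 1_{i(J)}-w),$$
which is a convex combination of points of that simplex.

Consider a run under $I$ and a hypothesis $q_i$ that does not fit $I$. By Lemma A.1(a), $w_i'=-E_Iw_i/|\mathcal I|$. If $w_i(s_0)>0$, then $w_i\ge w_i(s_0)$ on $(-\infty,s_0]$. Since $V_i=0$, Lemma A.1(b) gives $w_i'$ a negative upper bound on that interval, which is impossible. So $w_i\equiv0$.

By Lemma A.1(c), $\alpha\equiv0$ and $y_X\equiv e_{v_I[X]}$ for all $X$. Solutions exist by Peano's theorem, so Lemma 4.3 gives a lasting realization. In (b), we also have $w\equiv\mathbf 1_{i(I)}$, and hence $\hat y_X\equiv P_{i(I),X}$. So there is only one run under $I$.

The converse in (a) is Proposition 3.3. For the converse in (b), suppose that $M$ has a uniquely solvable realization. Then $M$ is deterministic. Each total assignment $v$ is an allowed intervention; let $z^v$ be the solution under it. Let $U(v)$ consist of the variables $X$ for which there is no interval $[0,t_0]$, $t_0>0$, on which $z^v$ satisfies the integral equations for the block of $X$. We claim that
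$$v\in M(I)\quad\text{iff}\quad I\subseteq v\text{ and }I\text{ sets every variable in }U(v). \tag{4}$$
If the right-hand side holds, then $z^v$ is a solution under $I$ on a short initial interval. Extending it shows that $v\in M(I)$. If $v\in M(I)$, then the solution under $I$ is a solution under $v$ on a short initial interval. By extension and uniqueness, it agrees with $z^v$ there. So no variable left unset by $I$ is in $U(v)$. This proves (4).

Define a SEM by letting the equation for $X$ return the value of $X$ in the outcome of setting all the other variables to the given values. By (4), $v$ satisfies this equation iff $X\notin U(v)$. By (4) again, the SEM is equivalent to $M$. ∎

For the remaining proofs, let $M$ be deterministic. We define equivalence relations $\sim_X^k$ on $\mathcal R(X)$, writing $v\sim^kv'$ if $v[X]\sim_X^kv'[X]$ for all $X$. Let $\sim_X^0$ relate all values. Let $\sim_X^{k+1}$ be the equivalence relation generated by the pairs
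$$(v_I[X],\,v_J[X]),\quad\text{where }I,J\in\mathcal I,\ \text{neither sets }X,\ \text{and }v_I\sim^kv_J.$$
By induction, $\sim_X^{k+1}$ refines $\sim_X^k$. So for some $\ell\ge1$, the relations at stages $\ell$ and $\ell+1$ coincide for all $X$. Denote them $\sim_X$, and write $v\sim v'$ for $v\sim^\ell v'$.

**Lemma A.2:** *If every $\sim_X$ is equality, then $M$ is a merger of an acyclic SEM. If, in addition, all the variables are binary, then $M$ is equivalent to an acyclic SEM.*

**Proof:** Let $N$ have variables $X^k$, for $X\in\mathcal V$ and $1\le k\le\ell$, where $X^k$ ranges over the classes of $\sim_X^k$. Let $\iota_X(x)$ be the tuple of classes of $x$. This map is injective, since $\sim_X^\ell$ is equality.

Among the allowed interventions $I$ that do not set $X$, the $\sim_X^{k+1}$-class of $v_I[X]$ is a function of the $\sim^k$-class of $v_I$. Extend this function arbitrarily, and take it as the equation for $X^{k+1}$ in terms of the variables $Y^k$, $Y\in\mathcal V$. For $k=0$, the equation is a constant. Then $N$ is acyclic, and $\iota(v_I)$ is an outcome of $\iota(I)$, hence the only one.

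In the binary case, let $k(X)\ge1$ be the least $k$ for which $\sim_X^k$ is equality. At earlier stages, $\sim^k_X$ relates both values. Suppose that $I$ and $J$ do not set $X$, and that $v_I$ and $v_J$ agree on all $Y$ with $k(Y)<k(X)$. Then $v_I\sim^{k(X)-1}v_J$, so $v_I[X]=v_J[X]$. As above, this gives an equation for $X$ in terms of those variables $Y$. The resulting SEM is acyclic and equivalent to $M$. ∎

**Lemma A.3:** *Consider a system with $|f(z)-f(z')|\le L\,\omega(|z-z'|)$, and let $\epsilon\ge0$. For each $I\in\mathcal I$, let $z^I$ be a solution under $I$ whose blocks stay within $\epsilon$ of the paths for $v_I$ on $[0,t_0]$. Let $D(t)$ be the largest of the numbers*
$$|\xi_{X,x}(t)-\xi_{X,x'}(t)|\ \text{ for }x\sim_Xx',\qquad |z^I(t)-z^J(t)|\ \text{ for }v_I\sim v_J.$$
*If $R$ is the largest size of a range, then on $[0,t_0]$,*
$$D(t)\le R\Big(2\epsilon+L\int_0^t\omega(D(r))\,dr\Big).$$

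**Proof:** Let $S(t)=L\int_0^t\omega(D(r))\,dr$. If $v_I\sim v_J$, then subtracting the integral equations shows that $z^I$ and $z^J$ differ by at most $S$ in each coordinate that neither intervention sets. This includes all the hidden coordinates.

Since the relations are the same at stages $\ell$ and $\ell+1$, each $\sim_X$ is generated by the pairs $(v_I[X],v_J[X])$ where $v_I\sim v_J$ and neither intervention sets $X$. The paths for such a pair differ by at most $S+2\epsilon$. So the paths for any two $\sim_X$-related values differ by at most $(R-1)(S+2\epsilon)$. Finally, if $v_I\sim v_J$, then on every block, $z^I$ and $z^J$ differ by at most $(R-1)(S+2\epsilon)+2\epsilon$. All these bounds are at most $R(S+2\epsilon)$. ∎

**Proof of Theorem 5.2:** Suppose that a system with Osgood modulus $\omega$ realizes $M$. Applying Osgood's lemma to the distance between two solutions shows that each $I\in\mathcal I$ has just one solution $z^I$. So $M$ is deterministic. Since $\mathcal I$ is finite, all the $z^I$ follow their outcomes on a common interval $[0,t_0]$. Lemma A.3 with $\epsilon=0$ and Osgood's lemma give $D=0$ on $[0,t_0]$. Paths for distinct values cannot agree on this interval, so every $\sim_X$ is equality. Lemma A.2 now gives both the general and the binary conclusion.

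Conversely, suppose that $M$ is a merger of an acyclic SEM $N$. (This includes the case where $M$ is equivalent to $N$.) List the variables of $N$ as $W_1,\dots,W_k$, with equations $W_j=F_j(W_1,\dots,W_{j-1})$. Take a coordinate $z_{j,c}$ for each value $c$ of $W_j$, and let
$$\dot z_{j,c}=2^{j-1}\sum_{(c_1,\dots,c_{j-1}):\ F_j(c_1,\dots,c_{j-1})=c}\ \ \prod_{i<j}z_{i,c_i}.$$
Represent $W_j=c$ by the path on which $z_{j,c}=t^{2^{j-1}}$ and the other coordinates of $W_j$ are 0. Represent $X=x$ by the paths for $\iota_X(x)$.

Since $\sum_{i<j}2^{i-1}=2^{j-1}-1$, induction on $j$ shows that the solution under $I$ follows the outcome of $\iota(I)$ on all of $[0,1]$. It stays in the unit cube. Multiply the field by a smooth, compactly supported function that equals 1 on this cube. The result is bounded and Lipschitz, so it has the same unique solutions. It has modulus $\omega$, since $\omega(\rho)\ge\omega(1)\min(\rho,1)$. ∎

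**Proof of Theorem 5.4:** The system just constructed $\epsilon$-realizes a merger of an acyclic SEM for every $\epsilon$. This proves the first claim.

Suppose that $M$ is not such a merger. By Lemma A.2, some $\sim_X$ relates two distinct values. Given an $\epsilon$-realization with Lipschitz constant $L$, apply Lemma A.3 with $\omega(\rho)=\rho$ and $t_0=1$. Gronwall's inequality gives $1\le D(1)\le2R\epsilon\,e^{RL}$. Thus,
$$L\ge\frac1R\log\frac1{2R\epsilon}.$$

For the upper bound, let $\epsilon\le1/2$ and $\lambda=\log(1/\epsilon)$. Fix nonnegative Lipschitz functions $\phi_1$ and $\phi_2$ with integral 1, supported in $[0,1/2]$ and $[1/2,1]$, respectively. Give $X$ a coordinate $z_{X,x}$ for each value $x$, with unit vector $\mathbf 1_x$. The paths are
$$\xi_{X,x}(t)=a(t)\mathbf 1_x,\qquad\text{where }a(t)=\epsilon\exp\Big(\lambda\int_0^t\phi_2\Big).$$
Note that $a(1)=1$. The hidden coordinates are $\tau$ and $\eta_J$, for $J\in\mathcal I$. Let $\chi_J$ be the minimum of the numbers $z_{X,x}$ for $(X,x)\in J$ and the numbers $\epsilon-\sum_xz_{X,x}$ for $X$ not set by $J$. The equations are
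$$\dot\tau=1,\qquad\dot\eta_J=\phi_1(\tau)\chi_J+\lambda\phi_2(\tau)\eta_J,\qquad\dot z_X=\lambda\phi_2(\tau)\sum_{J\in\mathcal I}\eta_J\mathbf 1_{v_J[X]}.$$

Consider the solution under $I$. During $[0,1/2]$, the blocks not set by $I$ stay at 0, so $\chi_I=\epsilon$ and $\chi_J=0$ for $J\ne I$. During $[1/2,1]$, we therefore have $\eta_I=a(t)$ and $\eta_J=0$ for $J\ne I$. So for all $t$, each block not set by $I$ equals $(a(t)-\epsilon)\mathbf 1_{v_I[X]}$, which is within $\epsilon$ of its path.

These solutions stay in the unit cube, where the field has Lipschitz constant $O(\lambda)$, with an implied constant that depends only on $M$. Clipping the arguments of the field to the cube makes it bounded, and changes neither this Lipschitz bound nor the solutions. ∎
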